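\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathord{\rm E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\given}{\,|\,}

\begin{document}

\title{Lower bounds for adaptation to anisotropy in regression\\ with a scaled Gaussian prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a Gaussian prior with few scale parameters can adapt to anisotropic Sobolev smoothness in regression on a $d$-dimensional grid, in the empirical $L_2$-norm and uniformly over an open set of smoothness vectors that the grid resolves. If the prior is a scaled Gaussian process, or a sum of a fixed number of independent scaled processes, then the sample size $n$ in the minimax rate must be replaced by $n/(\log n)^{d-1}$. This holds for all processes and all rules for choosing the scales. If the prior precision is a weighted sum of $k\le d$ commuting penalties in a well-conditioned basis, then the loss is $(\log n)^{d-k}$. The proof of this uses Gromov's waist theorem. The bounds apply to posterior contraction and to the diameter of credible sets that cover the truth. On compact sets of smoothness vectors the rates are attained by tensor product priors tuned by risk-based empirical Bayes. Two examples show that without these structural assumptions two parameters can give the minimax rate in every dimension.
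\end{abstract}

\section{Introduction and main result}
Let $d\ge2$ and $n=q^d$, and write $[q]=\{1,\ldots,q\}$. Suppose that a function $f:[0,1]^d\to\RR$ is observed in noise at the $n$ points $x_{i,n}=i/(q+1/2)$ of a grid:
\begin{equation}\label{EqModel}
Y_{i,n}=f(x_{i,n})+\varepsilon_{i,n},\qquad i\in[q]^d,
\end{equation}
with independent $\mathcal N(0,1)$ errors. In vector form this reads $\vec Y_n=\vec f_n+\vec\varepsilon_n$. Accuracy is measured in the norm $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, where $\|\cdot\|$ is the Euclidean norm.

Sniekers and van der Vaart \cite{SV} study the prior $\vec f_n\sim\mathcal N_n(0,cU)$, with a given covariance matrix $U$ and a scale $c$ that is learned from the data. Under conditions on the eigenvalues of $U$, their risk-based empirical Bayes method does as well as the best value of $c$, both in contraction rate and in the diameter of its credible sets. An improvement must therefore come from a better $U$, or from more parameters. For functions of two variables they consider the covariance of the Brownian sheet. They find the smoothness norm attached to it unusual, and offer an isotropic Sobolev prior as a more natural alternative. In this paper we determine what can be achieved by \emph{any} $U$ when the smoothness of $f$ depends on the direction, and how much is gained by each further scale parameter. It turns out that the Brownian sheet is an optimal choice.

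For $j\in\NN^d$ let $e_j(x)=\prod_{i=1}^d\sqrt2\sin\bigl((j_i-\frac12)\pi x_i\bigr)$. The restrictions of the functions $(q+1/2)^{-d/2}e_j$ to the grid, for $j\in[q]^d$, form an orthonormal basis $(e_{j,n})$ of $\RR^n$ (see \cite{SV}). Denote the coefficients of $\vec f_n$ in this basis by $f_{j,n}$, and the coefficients of $f$ in the basis $(e_j)$ of $L_2[0,1]^d$ by $f_j$. For $\alpha\in(0,\infty)^d$ the discrete and continuous \emph{anisotropic Sobolev norms} are given by
\[
\|f\|_{n,\alpha}^2=\frac1n\sum_{j\in[q]^d}w_jf_{j,n}^2,\qquad
\|f\|_{\alpha}^2=\sum_{j\in\NN^d}w_jf_j^2,\qquad
w_j=\max_{1\le i\le d}j_i^{2\alpha_i}.
\]
The \emph{effective smoothness} is $\bar\alpha=(\sum_i1/\alpha_i)^{-1}$. Our rates have the form
\[
\rho_{n,p}(s)=\Bigl(\frac{(\log n)^p}{n}\Bigr)^{s/(2s+1)}.
\]
The classical minimax rate is $\rho_{n,0}(\bar\alpha)$, and it is well known that this rate can be attained without knowledge of $\alpha$, for instance by model selection \cite{BBM}. For the lower bounds we fix $s>0$ and let $\alpha$ range over
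\[
\A_s=\Bigl\{\alpha:\ \bar\alpha=s,\ \min_i\alpha_i>\frac{ds}{2s+1}\Bigr\}.
\]
The inequality says that the grid resolves the optimal bandwidth in every direction; it holds near the isotropic vector $(ds,\ldots,ds)$. Topology and volume on $\A_s$ refer to the coordinates $(1/\alpha_1,\ldots,1/\alpha_{d-1})$, in which $\A_s$ is a bounded open subset of $\RR^{d-1}$.

There are two common ways to equip a Gaussian prior with $k$ scale parameters $\theta\in(0,\infty)^k$. In the following definition all matrices may depend on $n$, while $k$ and $\kappa\ge1$ are fixed.

\begin{dfn}[Additive families]
A family of priors is of \emph{type (C)}, for covariance, if
\[
\vec f_n\given\theta\sim\mathcal N_n(0,U_\theta),\qquad U_\theta=\theta_1U_1+\cdots+\theta_kU_k,
\]
for arbitrary nonnegative-definite matrices $U_r$. It is of \emph{type (P)}, for precision, if $\vec f_n=W\gamma$, where $\kappa^{-1}I\le W^TW\le\kappa I$ and the vector $\gamma$ has a (possibly improper) density proportional to
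\[
\exp\bigl(-\tfrac12\gamma^TA_\theta\gamma\bigr),\qquad A_\theta=A_0+\theta_1A_1+\cdots+\theta_kA_k,
\]
for commuting nonnegative-definite matrices $A_r$, with $k\le d$. The \emph{exponent} of the family is $p=d-1$ for type (C) and $p=d-k$ for type (P).
\end{dfn}

Type (C) with $k=1$ contains all priors of \cite{SV}; with general $k$ it describes a learned sum of kernels. Type (P) contains the tensor product P-spline priors (see \cite{BachKlein}), provided the spline design matrix is well conditioned. These are usually given $d$ smoothing parameters, which is computationally demanding, and versions with fewer parameters are also in use.

For both types the posterior distribution of $\vec f_n$ given $\theta$ is $\mathcal N_n(S_\theta\vec Y_n,S_\theta)$, where
\begin{equation}\label{EqS}
S_\theta=I-(I+U_\theta)^{-1}\qquad\text{or}\qquad S_\theta=W(W^TW+A_\theta)^{-1}W^T,
\end{equation}
respectively. By a \emph{tuned posterior} we mean any random measure
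\[
\Pi_n(\cdot\given\vec Y_n)=\int\mathcal N_n(S_\theta\vec Y_n,S_\theta)(\cdot)\,\pi_n(d\theta\given\vec Y_n),
\]
where $\pi_n$ is a Markov kernel. This includes the empirical Bayes posterior for every estimator of $\theta$ and the hierarchical Bayes posterior for every hyperprior. Our main result is the following.

\begin{thm}[Lower bound]\label{ThmLower}
Consider a sequence of families of type (C) or (P), with exponent $p$. Let $s>0$, let $\mathcal O\subset\A_s$ be open and nonempty, and let $R\in(0,1]$. Then there exist $c>0$ and $\alpha_n\in\mathcal O$ with the following property. For every bounded function $g$ there are functions $f=f^{(n)}$ with $\|f-g\|_{n,\alpha_n}\le R$ such that
\begin{equation}\label{EqLowerMean}
P_f\Bigl(\inf_\theta\|S_\theta\vec Y_n-\vec f_n\|_n\ge2c\,\rho_{n,p}(s)\Bigr)\to1,
\end{equation}
and such that every tuned posterior satisfies
\begin{equation}\label{EqLowerPost}
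\Pi_n\bigl(v:\|v-\vec f_n\|_n\le c\,\rho_{n,p}(s)\given\vec Y_n\bigr)\stackrel{P_f}{\to}0.
\end{equation}
Consequently, a credible set of any shape and any fixed level $\eta>0$ either misses $\vec f_n$ or has $\|\cdot\|_n$-diameter at least $c\,\rho_{n,p}(s)$, with probability tending to one.
\end{thm}

The choice $g=0$ gives a bound over Sobolev balls, and general $g$ shows that the difficult functions are found near every function. The infimum in (\ref{EqLowerMean}) may use both $f$ and $\vec Y_n$, so the loss is not caused by having to estimate $\theta$. All members of $\A_s$ have the same minimax rate, so it is not caused by ignorance of the rate either.

At the cost of an arbitrarily slowly decreasing factor, neither $\alpha$ nor $f$ need depend on $n$.

\begin{thm}[Fixed function]\label{ThmFixed}
Consider a sequence of families of type (C) or (P), and let $s>1/2$ and $0<\delta_n\to0$. For every $\alpha$ in a comeagre subset of $\A_s$ there are a continuous function $f$ with $\|f\|_\alpha\le1$ and a subsequence along which $\|f\|_{n,\alpha}\le1$ and (\ref{EqLowerMean})--(\ref{EqLowerPost}) hold with $\delta_n$ in place of $c$. For type (C) this is also true for Lebesgue almost every $\alpha\in\A_s$.
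\end{thm}

Both exponents are exact. To attain them we use the risk-based method of \cite{SV}, which lets $\hat\theta_n$ minimize $L_n(S_\theta)$ over a set $\Theta_n$, where
\begin{equation}\label{EqCriterion}
L_n(S)=\|(I-S)\vec Y_n\|^2+2\tr S.
\end{equation}
Partition $\{1,\ldots,d\}$ into nonempty groups $G_1,\ldots,G_k$, and write $j_G=\prod_{i\in G}j_i$. The \emph{grouped tensor prior} of order $m$ makes the coefficients independent, with
\begin{equation}\label{EqTensor}
f_{j,n}\given\theta\sim\mathcal N\Bigl(0,\frac1{\theta_1a_{1,j}+\cdots+\theta_ka_{k,j}}\Bigr),\qquad a_{r,j}\asymp j_{G_r}^m,
\end{equation}
uniformly in $j$ and $n$. This family is of type (P). For $k=1$ it is also of type (C), with scale $1/\theta$.

\begin{thm}[Upper bound]\label{ThmUpper}
Take the prior (\ref{EqTensor}) with $m>k$, and let $\Theta_n=[n^{-m},1]^k$ and $p=d-k$. There is a constant $M$ such that
\begin{equation}\label{EqUpper}
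P_f\Bigl(\|S_{\hat\theta_n}\vec Y_n-\vec f_n\|_n^2+\frac1n\tr S_{\hat\theta_n}\le M\rho_{n,p}^2(\bar\alpha)\Bigr)\to1,
\end{equation}
uniformly in $\alpha$ with $\min_r\sum_{i\in G_r}1/\alpha_i\ge1/m$ and in $f$ with $\|f\|_{n,\alpha}\le1$.
\end{thm}

The sum in (\ref{EqUpper}) is the posterior expectation of $\|v-\vec f_n\|_n^2$. Hence the empirical Bayes posterior contracts at the rate $\rho_{n,p}(\bar\alpha)$, and its credible balls around the mean have at most this order of diameter. The condition on $\alpha$ holds on any given compact set if $m$ is large enough.

Thus each additional penalty removes exactly one power of $\log n$, and $d$ commuting penalties are necessary and sufficient for the minimax rate. In contrast, a fixed number of additional kernels removes nothing.

\begin{example}[Brownian sheet]
On the grid the covariance $\prod_i(x_i\wedge y_i)$ has eigenvectors $e_{j,n}$ and eigenvalues of the order $n/(j_1\cdots j_d)^2$, by the one-dimensional formulas in \cite{SV}. The scaled sheet is therefore (\ref{EqTensor}) with $k=1$ and $m=2$. It attains the rate $\rho_{n,d-1}(\bar\alpha)$ simultaneously for all $\alpha$ with $\bar\alpha\le2$. By Theorem~\ref{ThmLower} no scaled Gaussian prior has a better rate uniformly on any open subset of $\A_s$, for $s\le2$, even if it is designed for this subset.
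\end{example}

\begin{example}[Isotropic prior]
The alternative in \cite{SV} has eigenvalues $\lambda_{j}\asymp n/\|j\|^{2m}$. Suppose that $\alpha_1=\min_i\alpha_i$, and let $f$ have the single nonzero coefficient $f_{j,n}=\sqrt nJ^{-\alpha_1}$ at $j=(J,1,\ldots,1)$. If $c\lambda_j\le1$, then the square Euclidean bias is at least $nJ^{-2\alpha_1}/4$. Otherwise the total variance is at least a multiple of $J^d$. Taking $J\asymp n^{1/(2\alpha_1+d)}$, we see that no scale gives a better rate than $n^{-\alpha_1/(2\alpha_1+d)}$. Unless $\alpha$ is isotropic this loses a power of $n$.
\end{example}

One might suspect that Theorem~\ref{ThmLower} merely counts parameters. The next theorem shows that this is not so. In particular, the assumption that the penalties commute cannot be dropped.

\begin{thm}[Two parameters]\label{ThmTwo}
For every $d$ there are two-parameter families of each of the following forms, and finite sets $\Theta_n$, such that (\ref{EqUpper}) holds with $p=0$, uniformly in $\alpha$ in any compact subset of $(0,\infty)^d$ and in $f$ with $\|f\|_{n,\alpha}\le1$:
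\begin{enumerate}
\item[(a)] $\vec f_n\given\theta\sim\mathcal N_n\bigl(0,(\theta_1A_1+\theta_2A_2)^{-1}\bigr)$, for positive-definite matrices $A_1,A_2$ that depend on $n$;
\item[(b)] independent $f_{j,n}\given\theta\sim\mathcal N\bigl(0,\theta_1\psi(j/\theta_2)\bigr)$, for a fixed integrable function $\psi:(0,\infty)^d\to(0,\infty)$ that is nonincreasing in each coordinate.
\end{enumerate}
\end{thm}

In (b) the parameters are an amplitude and a single length scale, common to all directions.

The closest earlier result is in approximation theory. Temlyakov \cite{Temlyakov} showed that one linear method can match the best $N$-dimensional approximation on a range of anisotropic classes only if its rank is at least of the order $N(\log N)^{d-1}$, and that hyperbolic crosses achieve this. See \cite{DTU} for a survey and \cite{AdcockGupta} for recent consequences for linear recovery algorithms. Our treatment of type (C) adapts his idea of counting disjoint dyadic blocks. Type (P) needs a different argument, because for $k\ge2$ the smoothers $S_\theta$ of a given variance are no longer confined to one small subspace. We use the waist theorem of Gromov \cite{Gromov,Klartag} to find a ray in the parameter space on which too many blocks meet. (The same theorem has recently been applied, in another way, to recovery from adaptive measurements \cite{Noisy}.) We are not aware of an earlier lower bound with the intermediate exponents $d-k$.

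Lower bounds on posterior contraction are available for a given Gaussian prior \cite{Castillo}, for a given family tuned by marginal likelihood or a hyperprior \cite{SVZ,RousseauSzabo}, and for all untuned Gaussian priors on classes where linear estimators are suboptimal \cite{GRS}. In the anisotropic setting, Bhattacharya, Pati and Dunson \cite{BPD} show that the squared exponential process with $d$ random bandwidths adapts up to logarithmic factors, and that with one bandwidth it can be suboptimal. Theorem~\ref{ThmLower} allows the Gaussian components and the tuning rule to be arbitrary at the same time, on classes each of which does have a rate-optimal Gaussian prior.

\subsection{Organization of the paper}
Section~\ref{SecOracle} reduces all statements to bounds on a deterministic risk. Theorems~\ref{ThmLower} and~\ref{ThmFixed} are proved in Section~\ref{SecLower}, and Theorems~\ref{ThmUpper} and~\ref{ThmTwo} in Section~\ref{SecUpper}. Section~\ref{SecDiscussion} comments on the scope of the results. Deferred proofs and auxiliary lemmas are in Sections~\ref{SecProofs} and~\ref{SecTechnical}.

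\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, $\theta$ or $f$, and $a\asymp b$ if also $b\lesssim a$. Inequalities between symmetric matrices refer to the usual order of quadratic forms, and inequalities between parameter vectors are coordinatewise. The norm of a matrix is its operator norm. Limits are taken along $n=q^d$.

\section{The oracle risk}\label{SecOracle}
For a symmetric matrix $0\le S\le I$ the risk of the estimator $S\vec Y_n$ is
\[
D_n(S,f)=\E_f\|S\vec Y_n-\vec f_n\|^2=\|(I-S)\vec f_n\|^2+\tr S^2.
\]
Call a set of such matrices \emph{$b$-small} if it can be partitioned into at most $n^b$ sets of diameter at most $n^{-2}$. The next two results show that, whatever the matrices that define the prior, loss and risk are comparable uniformly in $\theta$. They are proved in Section~\ref{SecProofs}.

\begin{lem}\label{LemSmall}
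For a family of type (C) or (P) and $n\ge66$, the set $\{S_\theta:\theta\in(0,\infty)^k\}$ is $7k$-small.
\end{lem}

\begin{prop}\label{PropDeviation}
Let $\mathcal S$ be $b$-small and $\|\vec f_n\|\le n$. There is a constant $C$, depending only on $b$, such that with probability at least $1-9/n$ every $S\in\mathcal S$ satisfies
\[
\Bigl|\|S\vec Y_n-\vec f_n\|^2-D_n(S,f)\Bigr|+\Bigl|L_n(S)-\|\vec\varepsilon_n\|^2-D_n(S,f)\Bigr|\le\tfrac12D_n(S,f)+C\log n.
\]
\end{prop}

We use this in both directions. The second part of the following corollary is an oracle inequality of a familiar kind (compare \cite{Kneip,SV}).

\begin{cor}\label{CorOracle}
Let $\|\vec f_n\|\le n$, where $f$ may depend on $n$.
\begin{enumerate}
\item[(i)] Consider a family of type (C) or (P). If $\inf_\theta D_n(S_\theta,f)\ge16r_n^2$ and $r_n^2/\log n\to\infty$, then with probability tending to one $\inf_\theta\|S_\theta\vec Y_n-\vec f_n\|\ge2r_n$, and every tuned posterior gives mass at most $e^{-r_n^2/2}$ to the ball $\{v:\|v-\vec f_n\|\le r_n\}$.
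\item[(ii)] Let $\mathcal S$ be $b$-small, with $\tr S\lesssim1+\tr S^2$ for $S\in\mathcal S$. If $\hat S$ minimizes $L_n$ over $\mathcal S$, then with probability at least $1-9/n$,
\[
\|\hat S\vec Y_n-\vec f_n\|^2+\tr\hat S\lesssim\inf_{S\in\mathcal S}D_n(S,f)+\log n.
\]
\end{enumerate}
\end{cor}

\begin{proof}
We work on the event of Proposition~\ref{PropDeviation}. In (i) every square loss is at least $8r_n^2-C\log n$, which eventually exceeds $4r_n^2$. The ball then lies in a half-space at distance $r_n$ from $S_\theta\vec Y_n$. Since $S_\theta\le I$, this half-space has mass at most $e^{-r_n^2/2}$ under $\mathcal N_n(S_\theta\vec Y_n,S_\theta)$. The bound survives integration over $\theta$.

In (ii) the inequality $L_n(\hat S)\le L_n(S)$ gives $D_n(\hat S,f)\le3D_n(S,f)+4C\log n$ for every $S\in\mathcal S$. Both the square loss of $\hat S$ and its trace are at most a multiple of $D_n(\hat S,f)+\log n$.
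\end{proof}

\section{Lower bounds}\label{SecLower}
For given $s$ and $p$ we abbreviate
\begin{equation}\label{EqKTN}
K=(\log n)^p,\qquad T=\rho_{n,p}^{-2}(s),\qquad N=T^{1/(2s)}=(n/K)^{1/(2s+1)},\qquad N_i(\alpha)=T^{1/(2\alpha_i)}.
\end{equation}
The risk that we aim for is $n\rho_{n,p}^2(s)=n/T=KN$. For $\alpha\in\A_s$ we have $\prod_iN_i(\alpha)=N$ and $N_i(\alpha)\le q$. Define a \emph{box} and, inside it, a \emph{block} by
\begin{align*}
B_\alpha&=\bigl\{j\in\NN^d: j_i\le N_i(\alpha)\text{ for all }i\bigr\},\\
H_\alpha&=\bigl\{j\in\NN^d: \tfrac14N_i(\alpha)<j_i\le\tfrac12N_i(\alpha)\text{ for }i<d,\quad j_d\le2^{1-d}N_d(\alpha)\bigr\}.
\end{align*}
Let $P_\alpha$ and $Q_\alpha$ be the orthogonal projections on the spans of the corresponding vectors $e_{j,n}$. We have $|B_\alpha|\le N$, and $w_j\le T$ on $B_\alpha$. Moreover $|H_\alpha|/N\to8^{1-d}$ uniformly on compact subsets of $\A_s$, so that on such a subset, for large $n$,
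\begin{equation}\label{EqBlock}
|H_\alpha|\ge8^{-d}N.
\end{equation}
Increasing $1/\alpha_i$ by $\Delta=2\log2/\log T\asymp1/\log n$ doubles $N_i(\alpha)$.

A smoother that works for $\alpha$ must leave most of the box unshrunk, while keeping its variance small. We formalize this with the constant $\zeta=16^{-d}\kappa^{-2}/(k+1)$, where $\kappa=1$ for type (C).

\begin{dfn}
For $t>0$ let $E_n(t)$ be the set of $\alpha\in\A_s$ for which there exists $\theta$ with
\begin{equation}\label{EqServed}
\tr\bigl[(I-S_\theta)P_\alpha\bigr]\le\zeta N\qquad\text{and}\qquad\tr S_\theta^2\le tKN.
\end{equation}
\end{dfn}

The condition depends on $\alpha$ only through $B_\alpha$. Hence $E_n(t)$ is a Borel set, and its indicator is locally constant outside the finitely many hyperplanes on which some $N_i(\alpha)$ is an integer. We call these the \emph{critical hyperplanes}.

The core of the argument is to show that, for small $t$, the set $E_n(t)$ cannot fill a given open set.

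\subsection{Additive covariance}
\begin{prop}\label{PropC}
Consider a family of type (C) and a compact set $\mathcal K\subset\A_s$. There is a constant $C$ such that, for large $n$, we have $\vol\bigl(E_n(t)\cap\mathcal K\bigr)\le Ct$ for all $t>0$.
\end{prop}

\begin{proof}
For each $r$ take orthonormal eigenvectors belonging to the $\lfloor4tKN\rfloor\wedge n$ largest eigenvalues of $U_r$. Let $V$ be the orthogonal projection on the span of all these vectors, so that $\tr V\le4ktKN$.

Suppose that $\theta$ satisfies (\ref{EqServed}) for some $\alpha\in\mathcal K$. An eigenvalue of $U_\theta$ that is at least $1$ contributes at least $1/4$ to $\tr S_\theta^2$, so there are at most $4tKN$ of these. Since $\theta_rU_r\le U_\theta$, the same is true for $\theta_rU_r$. It follows that $\theta_rU_r\le I+\lambda V$ for all $r$, for some finite $\lambda>0$. Adding over $r$ and inverting, we find
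\[
I-S_\theta=(I+U_\theta)^{-1}\ge\bigl((k+1)I+k\lambda V\bigr)^{-1}\ge\frac{I-V}{k+1}.
\]
Because $Q_\alpha\le P_\alpha$, this gives $\tr[(I-V)Q_\alpha]\le(k+1)\zeta N\le|H_\alpha|/2$. Therefore
\[
\sum_{j\in H_\alpha}\|Ve_{j,n}\|^2\ge\tfrac12\,8^{-d}N,\qquad\alpha\in E_n(t)\cap\mathcal K.
\]
The projection $V$ does not depend on $\alpha$. For fixed $j$ the relation $j\in H_\alpha$ confines each of $1/\alpha_1,\ldots,1/\alpha_{d-1}$ to an interval of length $\Delta$. Integration over $\alpha$ thus yields
\[
\tfrac12\,8^{-d}N\vol\bigl(E_n(t)\cap\mathcal K\bigr)\le\Delta^{d-1}\tr V\le4ktN\,K\Delta^{d-1}.
\]
Finally $K\Delta^{d-1}$ is bounded, as $p=d-1$.
\end{proof}

\subsection{Additive precision}
We need only two properties of type (P). The second says that if several penalties each leave a vector almost unshrunk, then so does their sum. This is the only place where commutativity is used.

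\begin{lem}\label{LemP}
For a family of type (P):
\begin{enumerate}
\item[(i)] if $\theta\le\theta'$, then $S_{\theta'}\le S_\theta$ and $\tr S_{\theta'}^2\le\tr S_\theta^2$;
\item[(ii)] if $\theta\le\sum_l\theta^l$ for finitely many parameters $\theta^l$, then $I-S_\theta\le\kappa^2\sum_l(I-S_{\theta^l})$.
\end{enumerate}
\end{lem}

\begin{proof}
The first inequality in (i) follows from (\ref{EqS}), and the second from the monotonicity of eigenvalues. For (ii) we may rotate $\gamma$ so that all $A_r$ are diagonal. Let $a_b(\theta)$ be the diagonal entries of $A_\theta$. Decompose $v\in\RR^n$ as $W\varphi+v^\perp$, with $v^\perp$ orthogonal to the range of $W$. Then
\[
v^T(I-S_\theta)v=\min_\gamma\bigl[\|v-W\gamma\|^2+\gamma^TA_\theta\gamma\bigr]
=\|v^\perp\|^2+\min_\gamma\bigl[\|W(\varphi-\gamma)\|^2+\gamma^TA_\theta\gamma\bigr].
\]
By the assumption on $W$ this lies between $\kappa^{-1}$ and $\kappa$ times
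\[
\|v^\perp\|^2+\sum_b\varphi_b^2\,\frac{a_b(\theta)}{1+a_b(\theta)}.
\]
Now use that $a_b(\theta)\le\sum_la_b(\theta^l)$ and that $x\mapsto x/(1+x)$ is increasing and subadditive.
\end{proof}

\begin{prop}\label{PropP}
Consider a family of type (C) or (P) and a nonempty open set $\mathcal O\subset\A_s$. There exists $t>0$ such that $\mathcal O\setminus E_n(t)$ has nonempty interior for all large $n$.
\end{prop}

\begin{proof}
For type (C) apply Proposition~\ref{PropC} to a closed cube in $\mathcal O$, and note that the critical hyperplanes have volume zero. From now on let the family be of type (P).

\emph{A lattice of boxes.} Fix a closed cube in $\mathcal O$. For some integer $J\asymp\log n$ it contains a lattice of points $u+\Delta l$, with $l\in\{0,\ldots,J\}^{d-1}$. By moving $u$ slightly we can keep all these points off the critical hyperplanes. It then suffices to show that if they all belong to $E_n(t)$, then $t$ is bounded below by a positive constant. So suppose that (\ref{EqServed}) holds at the lattice point $l$ with the parameter $\theta^l$, for every $l$.

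Index the boxes, blocks and projections by $l$. The side lengths are
\[
N_i(l)=2^{l_i}N_i(0)\quad(i<d),\qquad N_d(l)=2^{-l_1-\cdots-l_{d-1}}N_d(0).
\]
Hence the blocks $H_l$ are pairwise disjoint, and
\begin{equation}\label{EqNeighbours}
H_l\subset B_{l'}\qquad\text{whenever }\|l-l'\|_\infty\le1.
\end{equation}

\emph{A continuous choice of parameters.} The parameters $\theta^l$ may vary erratically with $l$. We replace them by a continuous field with nearly the same properties. Let $\chi(y)=1\wedge(2-2\|y\|_\infty)_+$ and set
\[
\theta(x)=\sum_l\chi(x-l)\,\theta^l,\qquad x\in[0,J]^{d-1}.
\]
Let $l(x)$ be obtained by rounding the coordinates of $x$ to nearest integers. Since $\chi(x-l(x))=1$, we have $\theta(x)\ge\theta^{l(x)}$. By Lemma~\ref{LemP}(i),
\begin{equation}\label{EqCheap}
\tr S_{\theta(x)}^2\le tKN.
\end{equation}
At most $2^{d-1}$ of the weights $\chi(x-l)$ are nonzero, and their indices satisfy $\|l-l(x)\|_\infty\le1$. By Lemma~\ref{LemP}(ii), (\ref{EqNeighbours}) and (\ref{EqBlock}),
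\begin{equation}\label{EqKeeps}
\tr\bigl[(I-S_{\theta(x)})Q_{l(x)}\bigr]\le\kappa^2\sum_{l:\chi(x-l)>0}\tr\bigl[(I-S_{\theta^l})P_l\bigr]\le\kappa^22^{d-1}\zeta N\le\tfrac12|H_{l(x)}|.
\end{equation}

\emph{A ray that meets many blocks.} The direction $\theta(x)/\sum_r\theta_r(x)$ is determined by its first $k-1$ coordinates, which define a continuous map from $[0,J]^{d-1}$ to $\RR^{k-1}$. By Lemma~\ref{LemWaist} one of its fibres contains a finite set $X$ with $|X|\gtrsim J^{d-k}$ on which $x\mapsto l(x)$ is one-to-one. The vectors $\theta(x)$ for $x\in X$ are positive multiples of each other, so there is a smallest one. Let $S^*$ be its smoother. By Lemma~\ref{LemP}(i) we have $S^*\ge S_{\theta(x)}$ for all $x\in X$. Hence (\ref{EqKeeps}) gives $\tr[S^*Q_{l(x)}]\ge|H_{l(x)}|/2$ for all $x\in X$ simultaneously. As the blocks are disjoint, the Cauchy--Schwarz inequality shows that
\[
\tr(S^*)^2\ge\sum_{x\in X}\sum_{j\in H_{l(x)}}\bigl(e_{j,n}^TS^*e_{j,n}\bigr)^2\ge\frac14\sum_{x\in X}|H_{l(x)}|\gtrsim J^{d-k}N\asymp KN.
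\]
The constants do not depend on $t$. Comparison with (\ref{EqCheap}) gives $t\gtrsim1$.
\end{proof}

\subsection{Contraction rate and diameter}
Next we show that for $\alpha$ outside $E_n(t)$ there is one function that is difficult for all $\theta$ at once.

\begin{prop}\label{PropHard}
Consider a family of type (C) or (P), and let $R\in(0,1]$. The following holds for $n\ge n_0(d,k,\kappa,s,R)$. If $t>0$, $\alpha\in\A_s\setminus E_n(t)$ and $\|\vec g_n\|\le n/2$, then there is a linear combination $h$ of the functions $e_j$, $j\in B_\alpha$, with $\|h\|_{n,\alpha}\le R$ and
\[
\inf_\theta D_n(S_\theta,g+h)\ge\min\bigl(t,\zeta^2R^2/32\bigr)\,KN.
\]
\end{prop}

\begin{proof}
Let $\mathcal S$ be the set of matrices $S_\theta$ with $\tr[(I-S_\theta)P_\alpha]>\zeta N$. Because $\alpha\notin E_n(t)$, every other $S_\theta$ has $\tr S_\theta^2>tKN$. It therefore suffices to bound the bias from below on $\mathcal S$.

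We draw $h$ at random, by setting $\vec h_n=\tau P_\alpha\xi$ for $\xi\sim\mathcal N_n(0,I)$ and $\tau^2=R^2K/2$. With probability at least $1/2$ we have $\|P_\alpha\xi\|^2\le2N$. In that case $\|h\|_{n,\alpha}^2\le2T\tau^2N/n=R^2$, and hence also $\|\vec g_n+\vec h_n\|\le n$.

Fix $S\in\mathcal S$ and put $F=(I-S)P_\alpha$. Then $\|F\|\le1$ and $\tr FF^T\ge(\tr F)^2/|B_\alpha|\ge\zeta^2N$. By Gaussian integration and the inequality $\log(1+x)\ge x/2$ on $[0,1]$, for every $v\in\RR^n$,
\[
\E e^{-\|v+F\xi\|^2/2}=\frac{e^{-v^T(I+FF^T)^{-1}v/2}}{\det(I+FF^T)^{1/2}}\le e^{-\zeta^2N/4}.
\]
Taking $v=(I-S)\vec g_n/\tau$ and applying Markov's inequality, we obtain
\[
P\Bigl(\|(I-S)(\vec g_n+\vec h_n)\|\le\tfrac12\tau\zeta\sqrt N\Bigr)\le e^{-\zeta^2N/8}.
\]
By Lemma~\ref{LemSmall} the set $\mathcal S$ contains an $n^{-2}$-net with at most $n^{7k}$ elements. Since $N$ exceeds a positive power of $n$, we have $n^{7k}e^{-\zeta^2N/8}<1/2$ for large $n$. Thus there is a realization with $\|P_\alpha\xi\|^2\le2N$ for which the event in the display fails at every point of the net. For this realization and every $S\in\mathcal S$,
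\[
\|(I-S)(\vec g_n+\vec h_n)\|\ge\tfrac12\tau\zeta\sqrt N-\frac1n\ge\tfrac14\tau\zeta\sqrt N.
\]
The square of the right side is $\zeta^2R^2KN/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Take $t$ from Proposition~\ref{PropP} and choose $\alpha_n\in\mathcal O\setminus E_n(t)$. A bounded function $g$ satisfies $\|\vec g_n\|\le n/2$ for large $n$. Let $f=g+h$, with $h$ from Proposition~\ref{PropHard}, and define $c$ by $16c^2=\min(t,\zeta^2R^2/32)$. Corollary~\ref{CorOracle}(i), with $r_n^2=c^2KN=c^2n\rho_{n,p}^2(s)$, gives (\ref{EqLowerMean}) and (\ref{EqLowerPost}). A set that contains $\vec f_n$ and has diameter less than $c\rho_{n,p}(s)$ is a subset of the ball in (\ref{EqLowerPost}), whose mass is less than $\eta$ with probability tending to one.
\end{proof}

\subsection{A fixed regression function}
\begin{proof}[Proof of Theorem~\ref{ThmFixed}]
Enlarging $\delta_n$ strengthens the assertion, so we may assume that $\delta_n\ge1/\log n$. Let $\mathcal B$ be the set of $\alpha\in\A_s$ that lie outside $E_n(\delta_n)$ for infinitely many $n$. By Proposition~\ref{PropP}, for every $n_0$ the union over $n\ge n_0$ of the interiors of $\A_s\setminus E_n(\delta_n)$ is open and dense. Hence $\mathcal B$ is comeagre. For type (C), Proposition~\ref{PropC} and Fatou's lemma show that $\A_s\setminus\mathcal B=\liminf_nE_n(\delta_n)$ has volume zero.

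Fix $\alpha\in\mathcal B$. The number of $j\in\NN^d$ with $w_j\le x$ is at most $x^{1/(2s)}$. As $s>1/2$, this gives $\sum_j1/w_j<\infty$, and hence $\|h\|_\infty\lesssim\|h\|_\alpha$ by the Cauchy--Schwarz inequality. Also note that a linear combination $h$ of the $e_j$ with $j\in[q]^d$ satisfies
\begin{equation}\label{EqNorms}
\|h\|_{n,\alpha}^2=\bigl(1+1/(2q)\bigr)^d\,\|h\|_\alpha^2.
\end{equation}

We choose radii $R_b$, sample sizes $n_b$ and functions $h_b$ recursively, for $b=1,2,\ldots$. First take $R_b\le4^{-b}$ so small that $\|h\|_\alpha\le R_b$ implies $\|h\|_{n_a,\alpha}\le4^{-b}/\sqrt{n_a}$ for all $a<b$. This is possible by the bound on $\|h\|_\infty$. Next take $n=n_b>n_{b-1}$ with $\alpha\notin E_n(\delta_n)$, so large that $\delta_n\le\zeta^2R_b^2/32$ and that Proposition~\ref{PropHard} applies with $R=R_b$ and $g=h_1+\cdots+h_{b-1}$. This yields $h_b$ with $\|h_b\|_\alpha\le\|h_b\|_{n_b,\alpha}\le R_b$ and
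\[
\inf_\theta D_n(S_\theta,h_1+\cdots+h_b)\ge\delta_nKN,\qquad n=n_b.
\]

The series $f=\sum_bh_b$ converges uniformly, and $\|f\|_\alpha\le1$. Let $n=n_b$. We have $\|h_a\|_{n,\alpha}\le4^{-a}$ for every $a$: for $a\le b$ by (\ref{EqNorms}), and for $a>b$ by the choice of $R_a$. Thus $\|f\|_{n,\alpha}\le1$. Since $w_j\ge1$, the terms with $a>b$ together change $\vec f_n$ by at most $1$ in Euclidean norm, and hence change $D_n(S_\theta,\cdot)^{1/2}$ by at most $1$. For large $b$ it follows that $\inf_\theta D_n(S_\theta,f)\ge\delta_nKN/2\ge16\delta_n^2KN$. We finish by Corollary~\ref{CorOracle}(i) with $r_n^2=\delta_n^2KN$.
\end{proof}

\section{Upper bounds}\label{SecUpper}
In this section we use the notation (\ref{EqKTN}) with $s=\bar\alpha$. Note that $\|f\|_{n,\alpha}\le1$ implies $\|\vec f_n\|\le\sqrt n$.

\subsection{Grouped tensor priors}
For $d=2$ and $k=1$ the oracle inequality and the variance estimate in the following proof are essentially contained in \cite{SV}.

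\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Put $z_j=\max_r\theta_rj_{G_r}^m$. The matrix $S_\theta$ has eigenvectors $e_{j,n}$ and eigenvalues $\sigma_j$ that satisfy $\sigma_j\asymp1/(1+z_j)$ and $1-\sigma_j\lesssim z_j\wedge1$. With $\Gamma_a$ as in Lemma~\ref{LemCross},
\[
\nu_\theta(x):=\#\{j\in[q]^d:z_j\le x\}=\prod_{r=1}^k\Gamma_{|G_r|}\bigl((x/\theta_r)^{1/m}\bigr),
\]
and
\begin{equation}\label{EqTraces}
\tr S_\theta\asymp\int_0^\infty\frac{\nu_\theta(x)}{(1+x)^2}\,dx,\qquad\tr S_\theta^2\gtrsim\nu_\theta(1).
\end{equation}
For $\theta\in\Theta_n$ and $x\ge1$ the second inequality of the lemma gives $\nu_\theta(x)\lesssim x^{k/m}(1+\log x)^d\,\nu_\theta(1)$. As $m>k$, we conclude that $\tr S_\theta\lesssim\tr S_\theta^2$ on $\Theta_n$. By Lemma~\ref{LemSmall} we may thus apply Corollary~\ref{CorOracle}(ii). Since $s\le m$, we have $\log n\lesssim KN$ uniformly in $\alpha$. It remains to exhibit $\theta\in\Theta_n$ with $D_n(S_\theta,f)\lesssim KN$.

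Define $\beta_r\le m$ by $1/\beta_r=\sum_{i\in G_r}1/\alpha_i$, and let $\theta_r=T^{-m/(2\beta_r)}$. For large $n$ the numbers $\theta_r^{-1/m}$ are at least $1$ and have product $N\le n$, so $\theta\in\Theta_n$. The first inequality of Lemma~\ref{LemCross} gives $\nu_\theta(x)\le x^{k/m}N(1+\log q)^{d-k}$. By (\ref{EqTraces}) it follows that $\tr S_\theta^2\le\tr S_\theta\lesssim KN$.

From $j_i\le w_j^{1/(2\alpha_i)}$ we obtain $\theta_rj_{G_r}^m\le(w_j/T)^{m/(2\beta_r)}$. The exponent is at least $1/2$, so $(z_j\wedge1)^2\le w_j/T$. Consequently
\[
\|(I-S_\theta)\vec f_n\|^2\lesssim\frac1T\sum_jw_jf_{j,n}^2\le\frac nT=KN.
\]
None of the constants depends on $\alpha$.
\end{proof}

\subsection{Two parameters without loss}
\begin{proof}[Proof of Theorem~\ref{ThmTwo}]
Here $K=1$. Consider the dyadic boxes $\{j\in[q]^d:j_i\le2^{l_i}\text{ for all }i\}$, for $l\in\{0,\ldots,\lceil\log_2q\rceil\}^d$, and keep those with at most $n/(2+\log_2q)^d$ elements. Let $P_1,\ldots,P_J$ be the corresponding orthogonal projections. Their ranks add up to at most $n$.

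Given $\alpha$, choose $l$ with $N_i(\alpha)\wedge q\le2^{l_i}<2(N_i(\alpha)\wedge q)$. This box has at most $2^dN$ elements, so it is kept for large $n$, uniformly for $\alpha$ in a compact set. Every $j\in[q]^d$ outside it has $w_j>T$. Hence $\min_aD_n(P_a,f)\le n/T+2^dN\lesssim N$.

It now suffices to find, for every $a$, a parameter with $\|S_\theta-P_a\|\le n^{-2}$, and to let $\Theta_n$ consist of these $J\le n$ parameters. Indeed, the resulting set of smoothers is $1$-small, satisfies $\tr S\le1+\tr S^2$, and has minimal risk at most a multiple of $N$. Corollary~\ref{CorOracle}(ii) then gives the result.

(a). List orthonormal bases of the ranges of $P_1,\ldots,P_J$. There are at most $n$ vectors in this list, so an arbitrarily small perturbation makes them linearly independent. We obtain a direct sum $\RR^n=F_0\oplus F_1\oplus\cdots\oplus F_J$, in which the orthogonal projection on $F_a$ is within $n^{-2}/2$ of $P_a$ for $a\ge1$. Let $X_b$ be the oblique projection on $F_b$ along the other summands, and set
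\[
A_1=\sum_{b=0}^J\lambda^{2b}X_b^TX_b,\qquad A_2=\sum_{b=0}^J\lambda^{-2b}X_b^TX_b,\qquad\lambda>1.
\]
Both matrices are positive definite, because $\sum_bX_b=I$. For $\theta=(\lambda^{-2a-1},\lambda^{2a-1})$ the coefficient of $X_b^TX_b$ in $\theta_1A_1+\theta_2A_2$ equals $2/\lambda$ if $b=a$, and is at least $\lambda$ otherwise. Let $\lambda\to\infty$ for fixed $n$. The term with $b=a$ tends to zero. The sum of the other terms has kernel $F_a$, and its nonzero eigenvalues tend to infinity. Therefore $S_\theta=(I+\theta_1A_1+\theta_2A_2)^{-1}$ tends to the orthogonal projection on $F_a$. One sufficiently large $\lambda$ works for all $a$.

(b). Choose an increasing sequence of rectangles $Z_b=\prod_i(0,z_{b,i}]$ with union $(0,\infty)^d$, such that every rectangle $\prod_i(0,2^{l_i}]$ with integers $l_i\ge0$ is a dilate of $Z_b$ for infinitely many $b$. To do so, list the countably many shapes with infinite repetition, and dilate each in turn far enough. Set
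\[
\psi=\sum_{b\ge1}v_b1_{Z_b},\qquad v_b=\frac1{b!\,\vol(Z_b)}.
\]
This function is positive, integrable and nonincreasing in each coordinate. It is at least $v_b$ on $Z_b$ and at most $\sum_{b'>b}v_{b'}\le v_b/b$ off $Z_b$. For a given dyadic box take $b$ and $\theta_2$ with $\theta_2Z_b=\prod_i(0,2^{l_i}]$, and put $\theta_1=\sqrt b/v_b$. The prior variances are then at least $\sqrt b$ on the box and at most $1/\sqrt b$ off it. Thus $\|S_\theta-P_a\|\le1/\sqrt b$, and $b$ can be taken arbitrarily large.
\end{proof}

\section{Discussion}\label{SecDiscussion}
The proof of Theorem~\ref{ThmLower} uses only that $(e_{j,n})$ is an orthonormal basis indexed by $[q]^d$. The theorem therefore also holds for smoothness defined through another such basis, for instance one adapted to different boundary conditions. The prior need not be related to this basis in any way.

The functions in Theorem~\ref{ThmLower} are not claimed to satisfy the polished tail condition of \cite{SV}, which depends on the prior. This is why the conclusion for credible sets is an alternative between missing the truth and being large. Conversely, Theorems~\ref{ThmUpper} and~\ref{ThmTwo} concern contraction and diameter only. Coverage of adaptive credible sets requires further conditions on $f$; for the tensor prior with $d=2$ and $k=1$ such conditions are given in \cite{SV}. For hierarchical Bayes we bound the posterior distribution and its credible sets, but we make no claim about the mean of the mixture as a point estimator.

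The families in Theorem~\ref{ThmTwo} encode a list of models in extreme parameter values, and we do not propose them for use. They show that a lower bound in terms of the number of hyperparameters must restrict the way in which these enter the prior. Proposition~\ref{PropP} gives one such restriction that goes beyond Gaussian priors: the proof for type (P) applies to every family of smoothers $0\le S_\theta\le I$ with the two properties in Lemma~\ref{LemP}.

\section{Technical proofs}\label{SecProofs}
\subsection{Proof of Lemma~\ref{LemSmall}}
We use Warren's bound \cite{Warren} in the form given in \cite{GoldbergJerrum}: for $M\ge k$ real polynomials of degree at most $n$ in $k$ variables, the vector of their signs takes at most $(8enM/k)^k$ values in $\{-1,0,1\}^M$.

By (\ref{EqS}) and Cramer's rule the entries of $S_\theta$ have the form $u_{ab}(\theta)/u(\theta)$, for polynomials of degree at most $n$, with $u>0$ on $(0,\infty)^k$. (For type (P) note that $W$ has at most $n$ columns.) The entries lie in $[-1,1]$. Consider the polynomials $u_{ab}-in^{-3}u$, for integers $|i|\le n^3$. There are at most $3n^5$ of them, and by repeating some we may take $M=3kn^5$. Their signs partition the parameter set into at most $(24en^6)^k\le n^{7k}$ classes. Within a class every entry of $S_\theta$ varies by at most $n^{-3}$, and hence $S_\theta$ varies by at most $n^{-2}$ in norm.\qed

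\subsection{Proof of Proposition~\ref{PropDeviation}}
Write $\varepsilon=\vec\varepsilon_n$ and $D=D_n(S,f)$. The two differences in the proposition are
\begin{gather*}
-2\varepsilon^TS(I-S)\vec f_n+\bigl(\varepsilon^TS^2\varepsilon-\tr S^2\bigr),\\
2\varepsilon^T(I-S)^2\vec f_n-\bigl(\varepsilon^T(2S-S^2)\varepsilon-\tr(2S-S^2)\bigr).
\end{gather*}
The linear terms are centered normal with variance at most $4D$. The matrices $F$ of the quadratic forms satisfy $0\le F\le I$ and $\tr F^2\le4D$. By Lemma~1 of \cite{LaurentMassart},
\[
P\bigl(|\varepsilon^TF\varepsilon-\tr F|>2\sqrt{x\tr F^2}+2x\bigr)\le2e^{-x},\qquad x>0.
\]
For fixed $S$ each of the four terms is therefore at most $4\sqrt{Dx}+2x$ in absolute value, except with probability $2e^{-x}$. The sum of the four bounds is at most $D/2+136x$. Apply this with $x=(b+1)\log n$ to one matrix from each set of the partition. The total exceptional probability is at most $8/n$. Outside a further event of probability $1/n$ we have $\|\varepsilon\|\le n$. In that case $D_n(S,f)$, $L_n(S)$ and $\|S\vec Y_n-\vec f_n\|^2$ are Lipschitz in $S$ with constant a universal multiple of $n^2$. They thus vary by at most a universal constant within each set of the partition.\qed

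\section{Technical results}\label{SecTechnical}
Let $\gamma_a$ be the standard Gaussian measure on $\RR^a$, and $\mathbb B^a$ the closed unit ball. Gromov's Gaussian waist theorem (\cite{Gromov}; see Theorem~1.1 of \cite{Klartag} for a full proof) states that for $1\le\ell\le a$ every continuous map $\RR^a\to\RR^\ell$ has a fibre $Z$ with
\begin{equation}\label{EqWaist}
\gamma_a(Z+r\mathbb B^a)\ge\gamma_\ell(r\mathbb B^\ell)\qquad\text{for all }r>0.
\end{equation}
We transfer this to the cube by the transportation argument of \cite{Klartag}.

\begin{lem}\label{LemWaist}
Let $a\ge1$ and $0\le\ell\le a$. There is a constant $c>0$, depending only on $a$, such that for every integer $J\ge1$ every continuous map $F:[0,J]^a\to\RR^\ell$ has a fibre on which the rounding map $l(x)$ takes at least $cJ^{a-\ell}$ different values.
\end{lem}

\begin{proof}
For $\ell=0$ the fibre is the whole cube. Otherwise let $\Psi(z)=J\bigl(\Phi(z_1),\ldots,\Phi(z_a)\bigr)$, for $\Phi$ the standard normal distribution function. This map is $J$-Lipschitz and sends $\gamma_a$ to the uniform distribution on the cube. Take a fibre $Z$ of $F\circ\Psi$ that satisfies (\ref{EqWaist}). Then $\Psi(Z)$ lies in a fibre of $F$; let $\Lambda$ be the set of values of $l(x)$ on this fibre. Every point of $\Psi(Z+J^{-1}\mathbb B^a)$ is within distance $1$ of $\Psi(Z)$, and hence belongs to $l+[-3/2,3/2]^a$ for some $l\in\Lambda$. Therefore
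\[
|\Lambda|\,(3/J)^a\ge\gamma_a(Z+J^{-1}\mathbb B^a)\ge\gamma_\ell(J^{-1}\mathbb B^\ell)\gtrsim J^{-\ell}.\qedhere
\]
\end{proof}

The last lemma counts the points of a hyperbolic cross that is truncated by the grid.

\begin{lem}\label{LemCross}
Let $\Gamma_a(u)$ be the number of $j\in[q]^a$ with $j_1\cdots j_a\le u$. Then $\Gamma_a(u)\le u(1+\log q)^{a-1}$ for $u>0$, and
\[
\Gamma_a(vu)\le2v\,(2+\log_2v)^a\,\Gamma_a(u)\qquad\text{for }u,v\ge1.
\]
\end{lem}

\begin{proof}
Given $j_2,\ldots,j_a$ there are at most $u/(j_2\cdots j_a)$ choices of $j_1$. Summation gives the first inequality.

For the second let $B=\lceil\log_2v\rceil$, and consider $j\in[q]^a$ with product at most $vu$. Put $l_i=\lfloor\log_2j_i\rfloor$, choose integers $0\le b_i\le l_i$ with $\sum_ib_i=B\wedge\sum_il_i$, and set $j_i'=\lfloor2^{-b_i}j_i\rfloor\in[q]$. If $\sum_ib_i=B$, then $\prod_ij_i'\le2^{-B}vu\le u$. Otherwise all $j_i'$ equal $1$, and again the product is at most $u$. There are at most $(B+1)^a$ possible vectors $(b_i)$, and given $j'$ and $(b_i)$ there are at most $2^B\le2v$ possibilities for $j$.
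\end{proof}

\begin{thebibliography}{99}

\bibitem{AdcockGupta}
B.~Adcock and A.~Gupta.
\newblock Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d.\ samples.
\newblock arXiv:2604.07660, 2026.

\bibitem{BachKlein}
P.~Bach and N.~Klein.
\newblock Anisotropic multidimensional smoothing using Bayesian tensor product P-splines.
\newblock arXiv:2211.16218, 2022.

\bibitem{BBM}
A.~Barron, L.~Birg\'e, and P.~Massart.
\newblock Risk bounds for model selection via penalization.
\newblock {\em Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem{BPD}
A.~Bhattacharya, D.~Pati, and D.~Dunson.
\newblock Anisotropic function estimation using multi-bandwidth Gaussian processes.
\newblock {\em Ann. Statist.}, 42:352--381, 2014.

\bibitem{Castillo}
I.~Castillo.
\newblock Lower bounds for posterior rates with Gaussian process priors.
\newblock {\em Electron. J. Stat.}, 2:1281--1299, 2008.

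\bibitem{DTU}
D.~D\~ung, V.~Temlyakov, and T.~Ullrich.
\newblock {\em Hyperbolic Cross Approximation}.
\newblock Birkh\"auser, 2018.

\bibitem{GRS}
M.~Giordano, K.~Ray, and J.~Schmidt-Hieber.
\newblock On the inability of Gaussian process regression to optimally learn compositional functions.
\newblock arXiv:2205.07764, 2022.

\bibitem{GoldbergJerrum}
P.~W. Goldberg and M.~R. Jerrum.
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\newblock {\em Machine Learning}, 18:131--148, 1995.

\bibitem{Gromov}
M.~Gromov.
\newblock Isoperimetry of waists and concentration of maps.
\newblock {\em Geom. Funct. Anal.}, 13:178--215, 2003.

\bibitem{Klartag}
B.~Klartag.
\newblock Convex geometry and waist inequalities.
\newblock {\em Geom. Funct. Anal.}, 27:130--164, 2017. arXiv:1608.04121.

\bibitem{Kneip}
A.~Kneip.
\newblock Ordered linear smoothers.
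\newblock {\em Ann. Statist.}, 22:835--866, 1994.

\bibitem{LaurentMassart}
B.~Laurent and P.~Massart.
\newblock Adaptive estimation of a quadratic functional by model selection.
\newblock {\em Ann. Statist.}, 28:1302--1338, 2000.

\bibitem{Noisy}
{\em Recovering smooth signals from noisy adaptive measurements}.
\newblock Preprint, arXiv:2612.22873, 2026.

\bibitem{RousseauSzabo}
J.~Rousseau and B.~Szab\'o.
\newblock Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator.
\newblock {\em Ann. Statist.}, 45:833--865, 2017.

\bibitem{SV}
S.~Sniekers and A.~van~der Vaart.
\newblock Adaptive Bayesian credible sets in regression with a Gaussian process prior.
\newblock {\em Electron. J. Stat.}, 9:2475--2527, 2015. arXiv:1504.07972.

\bibitem{SVZ}
B.~T. Szab\'o, A.~W. van~der Vaart, and J.~H. van Zanten.
\newblock Empirical Bayes scaling of Gaussian priors in the white noise model.
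\newblock {\em Electron. J. Stat.}, 7:991--1018, 2013.

\bibitem{Temlyakov}
V.~N. Temlyakov.
\newblock Approximation by elements of a finite-dimensional subspace of functions from various Sobolev or Nikol'skii spaces.
\newblock {\em Mat. Zametki}, 43:770--786, 1988.

\bibitem{Warren}
H.~E. Warren.
\newblock Lower bounds for approximation by nonlinear manifolds.
\newblock {\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
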